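\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Weak Mediators in Large Games Can Require Exponentially Many Payoff Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong mediator can verify the types that players report, and a weak mediator cannot. Kearns, Pai, Rogers, Roth and Ullman constructed strong mediators for general large games and left open whether verification can be dropped. We show that dropping it has an exponential cost when the mediator learns the game through payoff queries. Consider $n$-player games in which each type has two feasible actions, possibly different for different types, and no player affects another's payoff by more than $1/n$. A strong mediator reaches incentive error $O(n^{-1/6})$ with $O(n^{4/3})$ queries. We prove that, for all small $\eta\ge n^{-1/2}$, a weak mediator needs $2^{\Omega(\eta^{-1/4})}$ queries in the worst case to reach error $\eta$. With polynomially many queries, its best error is inverse polylogarithmic in $n$. The lower bound does not assume that the mediator is private, and it holds even for Bayesian incentives under independent types. We also show that the barrier disappears in aggregative games with two common actions and $d$ known linear aggregates. There, for any type space, $O(n^{5/4})$ queries suffice for error $O((\ln(2d)/n)^{1/12})$, although our mediator's internal computation is not polynomial.
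\end{abstract}

\newpage
\setcounter{tocdepth}{1}
\tableofcontents
\newpage

\section{Introduction}

A designer who can neither pay players nor constrain them can still collect their reports and give them advice. \citet{KPRRU} showed that in large games such a mediator can achieve a great deal. Without any prior over types, it can steer play to an approximate correlated equilibrium of the realized game, in such a way that participating and obeying is an approximate ex-post equilibrium. Their mediator is efficient, and when each player's influence is $O(1/n)$, its error falls polynomially in the number of players $n$.

That result assumes a \emph{strong} mediator, to which players cannot lie. For \emph{weak} mediators, which must take reports on trust, Kearns et al.\ obtained a polynomial rate in congestion games, and \citet{CKRW} did so in low-dimensional aggregative games. Kearns et al.\ also observed that their argument for general games fails without verification, and left open whether another construction could succeed. The natural hope is for a weak mediator that is as general, as efficient and roughly as accurate as the strong one.

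Our main result is that no such mediator exists if it must learn the game by evaluating payoffs. We work with games in which a player's type determines her feasible actions, as a driver's origin and destination determine her routes. Suppose that each type has only two feasible actions and that each player's influence is $1/n$. A mediator that makes polynomially many payoff queries then leaves, in some game, a gain of order $1/\log^4 n$ from deviating. Matching the accuracy of a strong mediator takes $2^{n^{\Omega(1)}}$ queries. We place no other restriction on the mediator. It may use unlimited computation, examine the payoffs of types that nobody reported, and choose its advice after seeing every answer.

An inverse polylogarithmic bound is the right kind of answer. A short application of known multi-scale learning algorithms gives an efficient weak mediator with error $O(\log\log n/\log n)$ for the same games. So constant error is easy to achieve, and what verification buys is the rate.

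The proof has two parts. First, we construct a chain of types, each of which can profit from the advice meant for its predecessor. The first type has a dominant action, so it must be advised well. The last type does not care about advice at all. The value of advice must therefore drain away along the chain, and we arrange that this can happen only if the advice anticipates payoffs that occur ``later.'' Second, since a one-shot game has no notion of time, we build a clock into the payoffs. The clock reads which payoff information an action profile has used, and moves to the first time that the profile has not anticipated. An accurate weak mediator must run this clock to its end, but each round of queries advances it by at most one tick.

One might expect the first part alone to suffice, on the grounds that a mediator discovers payoffs sequentially. But a mediator is not bound by the decisions it makes while exploring, and it can revise them in hindsight. Our second result shows how much this can help. Suppose that all types have the same two actions and that payoffs depend on $d$ known linear aggregates. Then a weak mediator achieves a polynomial rate with polynomially many queries, for any type space and even for $d=2^{n^{0.99}}$. It first commits to the aggregates at which it will evaluate payoffs, and decides only later which players will produce them. It is efficient in queries, but not in running time.

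Section~\ref{sec:results} states the results. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:agg} treats aggregative games. Section~\ref{sec:discussion} describes what the results leave open.

\subsection{Related Work and Discussion}

\paragraph{Mediators in Large Games}
The weak mediators of \citet{RR14}, \citet{KPRRU} and \citet{CKRW} compute a Nash equilibrium under joint differential privacy, building on the connection between privacy and incentives found by \citet{MT07}. The lower bound of \citet{KPRRU} is inverse polynomial and applies only to private algorithms. For $d$-dimensional aggregative games, \citet{CKRW} obtain error $\tilde O(\sqrt d/n^{1/3})$ in time exponential in $d$. They allow many actions and select a Nash equilibrium that is nearly optimal for a linear objective. Our mediator for these games has two actions and implements only a correlated equilibrium, but its error depends logarithmically on $d$. Table~\ref{table} summarizes the comparison.

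\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source} & \textbf{Games} & \textbf{Mediator} & \textbf{Error}\\
\hline
\citet{KPRRU} & Large & Strong & $\tilde O(n^{-1/4})$\\
\citet{CKRW} & Aggregative & Weak & $\tilde O(\sqrt d\,n^{-1/3})$\\
\hline
Theorem~\ref{thm:lower} & Large & Weak & $\Omega(1/\log^4 n)$\\
Proposition~\ref{prop:upper} & Large & Weak & $O(\log\log n/\log n)$\\
Theorem~\ref{thm:agg} & Aggregative & Weak & $O((\ln(2d)/n)^{1/12})$\\
\hline
\end{tabular}
\caption{Two feasible actions per type and influence $1/n$. The last three rows concern mediators that make polynomially many payoff queries.}
\label{table}
\end{table}

\paragraph{Communication Equilibria}
Weak mediators are prior-free versions of the devices of \citet{Myerson} and \citet{Forges}. \citet{Fujii} gives dynamics that reach an approximate communication equilibrium in a number of rounds logarithmic in the number of types. They update every type in every round, whereas our hard games have more types than the mediator has queries. Fujii also proves a regret lower bound of order $\sqrt{T\log|\cT|}$ for $T$ rounds and type set $\cT$. His proof anchors the learner's behavior at types with constant payoffs and then exploits misreports, and our chain of types uses the same idea.

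\paragraph{Swap Regret}
\citet{PR24a} and \citet{DDFG} introduced multi-scale learning and proved inverse polylogarithmic lower bounds on average swap regret, using tree-structured adversaries; see also \citet{DFGSZ}. Those bounds concern online learners with very many actions. Ours concerns offline computation with two actions per type, where swap regret itself is easy to minimize. \citet{PR24b} apply multi-scale learning to Bayesian games. Proposition~\ref{prop:upper} combines this technique with the stability argument of \citet{KPRRU}, and we include it as a benchmark.

\paragraph{Query Complexity}
Exponential query bounds are known for approximate Nash equilibria \citep{Babichenko}, for exact correlated equilibria \citep{HN}, and for information-value-free correlated equilibria \citep{AZ}. We do not know of an earlier bound that separates verifiable from unverifiable types in large games. Our clock adapts the chain of hidden random directions that \citet{Nemirovski} used to limit parallel convex optimization.

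\section{Model and Preliminaries}

There are $n$ players. Player $i$ has a type $\tau_i\in\cT_i$, which determines a set $A(\tau_i)$ of at most $k$ feasible actions. Let $A_i=\bigcup_{\tau_i\in\cT_i}A(\tau_i)$. Her utility at an action profile $a\in\prod_{i'}A_{i'}$ is $u_i(\tau_i,a)\in[0,1]$. The game is \emph{$\lambda$-large} if, for $i'\ne i$, replacing $a_{i'}$ by any other element of $A_{i'}$ changes $u_i(\tau_i,a)$ by at most $\lambda$.

\subsection{Mediated Games}

Each player reports a type, or reports $\bot$ to opt out. A mediator $\cM$ maps the reports to a random action profile, whose $i$th coordinate is feasible for the type that $i$ reported. Each participant is told her own coordinate.

\begin{definition}[Weak and Strong Error]
The mediator has \emph{weak error} at most $\eta$ in a game if
\begin{equation}\label{eq:ic}
\E_{a\sim\cM(\tau_i',\tau_{-i})}\,u_i\bigl(\tau_i,(f(a_i),a_{-i})\bigr)\le \E_{a\sim\cM(\tau)}\,u_i(\tau_i,a)+\eta
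\end{equation}
for every type profile $\tau$, player $i$, report $\tau_i'\in\cT_i\cup\{\bot\}$ and map $f\colon A_i\to A(\tau_i)$, where $f$ must be constant if $\tau_i'=\bot$. It has \emph{strong error} at most $\eta$ if this holds for $\tau_i'\in\{\tau_i,\bot\}$.
\end{definition}

These conditions say that honest and obedient play is an $\eta$-approximate ex-post Nash equilibrium of the weakly, respectively strongly, mediated game of \citet{KPRRU}. Either one makes $\cM(\tau)$ an $\eta$-approximate correlated equilibrium of the realized game.

\subsection{Payoff Queries}

The mediator knows $n$, $\lambda$, the type sets and the feasible sets. It learns about utilities through \emph{queries}. A query names any type profile $\tau$ and any action profile $a$, and returns the exact values $(u_i(\tau_i,a))_{i\in[n]}$. An \emph{$(R,Q)$-mediator} makes at most $Q$ queries in at most $R$ rounds. The queries of a round may depend on the reports, on the mediator's coins and on the answers from earlier rounds. Its computation is otherwise unrestricted. Taking $R=Q$ allows full adaptivity.

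\subsection{Exponential Weights}

A \emph{soft-max draw} picks an element $e$ of a finite set $E$ with probability proportional to $\exp(c_e)$; we call $c_e$ its log-weight. We use two standard facts \citep[see][]{CBL}.
\begin{enumerate}
\item[(F1)] If $c_e=\beta g_e$ with $\beta>0$, then the expected value of $g_e$ is at least $\max_e g_e-\ln|E|/\beta$.
\item[(F2)] Suppose that gain vectors with entries in an interval of length $b$ arrive for $m$ steps, and that the log-weights are $\gamma$ times the cumulative past gains. Then the total gain of any fixed $e$ exceeds the total expected gain of the draws by at most $\ln|E|/\gamma+\gamma mb^2/8$.
\end{enumerate}
The following lemma plays the role of privacy composition.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that two sequential random processes follow the same rules except at $m$ or fewer soft-max draws. Suppose that at each such draw, given the same history, their log-weights differ by at most $\eps$ in every coordinate. Then their laws are within total variation distance $\eps\sqrt m/2$.
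\end{lemma}
\begin{proof}
If the log-weights of $q$ exceed those of $p$ by the vector $c$, then $\mathrm{KL}(p\|q)=\ln\E_p e^{c}-\E_p c\le\eps^2/2$ by Hoeffding's lemma. Apply the chain rule and Pinsker's inequality.
\end{proof}

\section{Verification and Query Complexity}\label{sec:results}

We now state the main theorem.

\begin{theorem}[Lower Bound for Weak Mediators]\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $1\le R\le Q$ be integers, let $L=\lceil\log_2(R+1)\rceil+1$, let $n\ge CL^4\ln(2Q)$, and let $\lambda>0$. There is a family of $\lambda$-large $n$-player games such that every $(R,Q)$-mediator has weak error at least
\[
c\cdot\min\Bigl\{\frac1{L^2},\ \frac{\lambda n}{L^4}\Bigr\}
\]
in some game of the family. All these games have the same type sets, of size polynomial in $n$ and $Q$, and the same feasible sets. Each type has its own two feasible actions.
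\end{theorem}

The following benchmark is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $k,H\ge2$ and $L\ge1$ be integers, let $T=H^L$, and let
\[
\eta_0=\sqrt{\frac{\ln k}{2H}}+2\lambda\sqrt{2nTH\ln k}.
\]
There is a $(T,nkT)$-mediator, using a number of arithmetic operations polynomial in $n$, $k$ and $T$, whose weak error is at most $1/L+\eta_0$ in every $\lambda$-large game with at most $k$ feasible actions per type. If $k=2$ and $L=1$, its strong error is at most $2\eta_0$.
\end{proposition}

\begin{corollary}[Separation]\label{cor:sep}
In the worst case over $1/n$-large games with two type-dependent feasible actions per type, the following hold.
\begin{enumerate}
\item Strong error $O(n^{-1/6})$ is achievable with $O(n^{4/3})$ queries.
\item For every sufficiently small $\eta\ge n^{-1/2}$, weak error $\eta$ requires $2^{\Omega(\eta^{-1/4})}$ queries.
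\item For each fixed $b\ge2$, the least weak error achievable with $n^b$ queries is $\Omega(1/\log^4n)$ and $O(\log\log n/\log n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, use Proposition~\ref{prop:upper} with $L=1$ and $H=\lceil n^{1/3}\rceil$. For the second, use Theorem~\ref{thm:lower} with $R=Q=\lfloor 2^{c'\eta^{-1/4}}\rfloor$ for a small constant $c'$. For small $\eta$ we have $c/L^4>\eta$, and $CL^4\ln(2Q)=O(\eta^{-5/4})$ is at most $\eta^{-2}\le n$. For the third, use Theorem~\ref{thm:lower} with $R=Q=\lceil n^b\rceil$, and Proposition~\ref{prop:upper} with $H=\lceil\ln^2n\rceil$ and $L=\lfloor\ln n/(3\ln H)\rfloor$.
\end{proof}

In the second claim, types and actions have names of $O(\log(nQ))$ bits, which is polynomial in $n$. So the bound does not come from the length of the reports.

Our second theorem identifies a class of games where the barrier can be avoided. Call a game \emph{$d$-aggregative} if every type has feasible set $\{0,1\}$ and
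\[
u_i(\tau_i,a)=g_i(\tau_i,a_i,S(a)),\qquad S(a)=\tfrac1nFa .
\]
Here the matrix $F\in[-1,1]^{d\times n}$ is known to the mediator. The functions $g_i$ are unknown, and are $1$-Lipschitz in their last argument with respect to $\|\cdot\|_\infty$.

\begin{theorem}[Aggregative Games]\label{thm:agg}
Let $B\ge2$ be an integer with $n\ge B^{12}\ln(2d)$. There is an $(O(B^3),O(nB^3))$-mediator with weak error $O(1/B)$ in every $d$-aggregative game, whatever the type sets. In particular, $O(n^{5/4})$ queries suffice for weak error $O((\ln(2d)/n)^{1/12})$. No polynomial bound on running time is claimed.
\end{theorem}

\section{A Lower Bound for Weak Mediators}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Note that $L\ge2$. Throughout the section,
\[
T=2^{L-1}\ge R+1,\qquad N=20L,\qquad J=NL,\qquad \Delta=\frac1{20L},\qquad\delta=\frac1{20L^2}.
\]

\subsection{A Chain of Types}

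For now, think of a type as a sequence in $[-1,1]^T$ that gives the advantage of one action over the other at each of $T$ times. We deform a constant sequence into the zero sequence in $J$ steps.

The basic move starts from a block on which the sequence equals $\cos\varphi$. It slowly rotates the phase on the first half of the block until the two halves are independent. Someone who has seen only the first half cannot tell in which direction the phase is turning. From her point of view, each of the $N$ steps shrinks the payoff by only $O(1/N^2)$ in expectation. This is the calculation behind the quantum Zeno effect. We apply the move at every scale, and then fade the sequence to zero.

Formally, identify the times $1,\dots,T$, from left to right, with the leaves of a complete binary tree whose nodes have depths $0,\dots,L-1$. Draw a root phase $\varphi_{\mathrm{root}}$, and an angle $\psi_v$ for each internal node $v$, independently and uniformly from $[-\pi,\pi]$. The left child of $v$ has phase $\varphi_v+\psi_v$ and the right child has phase $\varphi_v$, modulo $2\pi$. We call the outcome of these draws a \emph{chain}.

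Let $0\le\ell\le L-1$ and $0\le s\le N$. For a time $t$ whose ancestor at depth $\ell$ is $v$, define
\[
p^{\ell N+s}(t)=
\begin{cases}
\cos(\varphi_v+\frac sN\psi_v)&\text{if $t$ is in the left subtree of $v$},\\
\cos\varphi_v&\text{if $t$ is in the right subtree of $v$},\\
(1-\frac sN)\cos\varphi_v&\text{if $t=v$}.
\end{cases}
\]
The definitions for $(\ell,N)$ and $(\ell+1,0)$ agree. So we obtain sequences $p^0,\dots,p^J$, with $p^0\equiv\cos\varphi_{\mathrm{root}}$ and $p^J\equiv0$.

Next we isolate the unpredictable part of each step. The \emph{window} $I_v$ of an internal node $v$ is the set of leaves in its left subtree. For a leaf, $I_v=\{v\}$. The \emph{deadline} of $v$ is $b(v)=\max I_v$. Let $\rho=\E\cos(\psi/N)$ for $\psi$ uniform on $[-\pi,\pi]$, so that $0\le1-\rho\le\pi^2/(6N^2)\le2/N^2$. For $j=\ell N+s$ with $0\le s<N$, and for $v$ at depth $\ell$, put
\[
\zeta^j_v=
\begin{cases}
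N\bigl(\rho\cos\alpha_v-\cos(\alpha_v+\psi_v/N)\bigr)&\text{if $v$ is internal, where $\alpha_v=\varphi_v+\frac sN\psi_v$},\\
\cos\varphi_v&\text{if $v$ is a leaf}.
\end{cases}
\]
Put $\zeta_v^j=0$ for nodes at all other depths.

\begin{lemma}\label{lem:chain}
Fix $0\le j<J$.
\begin{enumerate}
\item[(a)] For every node $v$, $|\zeta_v^j|\le4$.
\item[(b)] For every time $t$, $\ \bigl|N\bigl(p^j(t)-p^{j+1}(t)\bigr)-\sum_{v:\,t\in I_v}\zeta_v^j\bigr|\le2/N$.
\item[(c)] For $0\le t\le T$, let the \emph{history} $\mathcal H_t$ consist of the values $p^j(t')$ with $t'\le t$ and the values $\zeta_u^j$ with $b(u)\le t$. If $b(v)>t$, then $\E[\zeta_v^j\mid\mathcal H_t]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $j=\ell N+s$ with $0\le s<N$. For (a), $|\zeta_v^j|\le N(1-\rho)+\pi\le4$.

For (b), let $v$ be the ancestor of $t$ at depth $\ell$. Only this node can contribute to the sum. The quantity inside the absolute value is $N(1-\rho)\cos\alpha_v$ if $t$ is in the left subtree of $v$, and is zero otherwise.

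For (c), we may assume that $v$ has depth $\ell$. By induction on depth, the phases at depth $\ell$ are independent and uniform. They are also independent of the angles at depth $\ell$. For each node $u$ at that depth, $\zeta^j_u$ and the values of $p^j$ below $u$ depend only on the phase and angle of $u$. If $v$ is a leaf, then $\mathcal H_t$ is independent of $\varphi_v$, and $\E\cos\varphi_v=0$. If $v$ is internal, its right subtree lies after time $t$, so $\mathcal H_t$ depends on $(\varphi_v,\psi_v)$ only through $\alpha_v$ modulo $2\pi$. That variable is independent of $\psi_v$, because $\varphi_v$ is uniform. Since $\psi_v$ is symmetric, the conditional expectation of $\cos(\alpha_v+\psi_v/N)$ is $\rho\cos\alpha_v$.
\end{proof}

\subsection{A Game with a Clock}

Let $M=40Jn(Q+1)^2$. For each player $i$, independently, draw $M$ independent chains and a uniformly random bijection from $\cT_i=[MJ]$ to $[M]\times\{0,\dots,J-1\}$. Thus each type $\theta$ of player $i$ has a hidden chain and a hidden \emph{class} $j$. Write $p_{i,\theta}$, $p^+_{i,\theta}$ and $\zeta_{i,\theta,v}$ for the objects $p^j$, $p^{j+1}$ and $\zeta^j_v$ of that chain.

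The feasible actions of type $\theta$ are $(\theta,+1)$ and $(\theta,-1)$. For an action profile $a=((\theta_i,x_i))_{i\in[n]}$ and a node $v$, define the \emph{overlap}
\[
m_v(a)=\frac1n\sum_{i=1}^nx_i\,\zeta_{i,\theta_i,v}.
\]
The extent to which $a$ anticipates time $t$ or later is measured by
\[
G_t(a)=\sum_{\ell=0}^{L-1}\ \max_{\substack{v\text{ at depth }\ell\\ b(v)\ge t}}\bigl(m_v(a)-\delta\bigr)_+\qquad(1\le t\le T+1).
\]
Here $z_+=\max\{z,0\}$ and an empty maximum is zero, so $G_{T+1}=0$. Set $G_0=\Delta$. The \emph{clock} is the following distribution $w(a)$ on $\{1,\dots,T+1\}$:
\[
\sigma_t(a)=\bigl(\min\{G_{t-1}(a),\ \Delta-G_t(a)\}\bigr)_+,\qquad
w_t(a)=\frac{\sigma_t(a)^L}{\sum_{t'=1}^{T+1}\sigma_{t'}(a)^L}.
\]
The first $t\ge1$ with $G_t\le\Delta/2$ has $\sigma_t\ge\Delta/2$, so $w$ is well defined. By construction,
\begin{equation}\label{eq:support}
w_t(a)>0\quad\Longrightarrow\quad G_t(a)<\Delta\ \text{ and }\ G_{t-1}(a)>0 .
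\end{equation}

\begin{lemma}\label{lem:lip}
If $a$ and $a'$ differ in one player's action, then $\|w(a)-w(a')\|_1\le\Lambda$, where $\Lambda=2560L^2/n$.
\end{lemma}
\begin{proof}
An action contributes to overlaps at a single depth, and it contributes at most $4/n$ in absolute value to each. Removing one action and inserting another therefore changes each $G_t$, and each $\sigma_t$, by at most $8/n$.

Every point $\sigma$ on the segment from $\sigma(a)$ to $\sigma(a')$ has a coordinate of size at least $\Delta/4$. By H\"older's inequality and $T+1\le2^L$,
\[
\frac{\sum_t\sigma_t^{L-1}}{\sum_t\sigma_t^L}\le\frac{(T+1)^{1/L}}{\|\sigma\|_L}\le\frac8\Delta .
\]
So the derivative of $w$ along the segment has $\ell_1$ norm at most $2L\cdot\frac8n\cdot\frac8\Delta=\Lambda$.
\end{proof}

Let $\kappa=\min\{1,\lambda/\Lambda\}$. For $p\in[-1,1]^T$, write $\langle w(a),p\rangle=\sum_{t\le T}w_t(a)p(t)$. The terminal time $T+1$ contributes nothing to this sum. Utilities depend only on the action profile:
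\[
u_i(a)=\frac12+\frac\kappa2\,x_i\,\langle w(a),p_{i,\theta_i}\rangle .
\]
They lie in $[0,1]$, and the game is $\lambda$-large by Lemma~\ref{lem:lip}. The family in Theorem~\ref{thm:lower} consists of all games that can arise in this way.

\subsection{Analysis of the Game}

Fix an $(R,Q)$-mediator $\cM$. Draw the game as above, draw $\tau$ uniformly from $\prod_i\cT_i$, and draw $a=((\tau_i,x_i))_i$ from $\cM(\tau)$. Let
\[
\omega=\E\,w_{T+1}(a)
\]
be the expected weight of the terminal time. We show that incentives force $\omega$ to be large, while the query limit forces it to be small.

\begin{lemma}[Incentives Run Out the Clock]\label{lem:incentives}
If $\cM$ has weak error at most $\eta$ in every game of the family, then
\[
J\omega+(J+1)\xi\ \ge\ \frac2\pi-\frac15,\qquad\text{where }\ \xi=\frac{2\eta}\kappa+\Lambda .
\]
\end{lemma}
\begin{proof}
Let $\E_{i,j}$ denote expectation conditional on $\tau_i$ having class $j$. This event has probability $1/J$ in every game. For $0\le j<J$ define
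\[
V_{i,j}=\E_{i,j}\bigl[x_i\langle w(a),p_{i,\tau_i}\rangle\bigr],\qquad
W_{i,j}=\E_{i,j}\bigl[x_i\langle w(a),p^+_{i,\tau_i}\rangle\bigr],
\]
and put $V_{i,J}=0$.

Suppose that $j\le J-2$. A type of class $j+1$ can report the type of class $j$ in her chain, and then play her own action with the recommended sign. The profile that is played differs from the recommended one only in her coordinate, which moves $w$ by at most $\Lambda$. This misreport is a bijection between the two classes. Averaging \eqref{eq:ic} over her type, the other players' types and the game gives
\[
V_{i,j+1}\ge W_{i,j}-\xi .
\]
The same inequality holds for $j=J-1$, since $V_{i,J}=W_{i,J-1}=0$.

A type of class $0$ can report truthfully and always play the sign of $\cos\varphi_{\mathrm{root}}$. Since $\E|\cos\varphi_{\mathrm{root}}|=2/\pi$, the same reasoning gives
\[
V_{i,0}\ge\frac2\pi-\E_{i,0}\,w_{T+1}(a)-\xi\ge\frac2\pi-J\omega-\xi .
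\]
Adding these inequalities, we obtain for every player $i$
\begin{equation}\label{eq:telescope}
\sum_{j=0}^{J-1}(V_{i,j}-W_{i,j})\ge\frac2\pi-J\omega-(J+1)\xi .
\end{equation}

Since $J=NL$, the average over $i$ of the left side of \eqref{eq:telescope} equals
\[
L\cdot\E\sum_{t\le T}w_t(a)\cdot\frac1n\sum_ix_i\,N\bigl(p_{i,\tau_i}(t)-p^+_{i,\tau_i}(t)\bigr).
\]
By Lemma~\ref{lem:chain}(b), the inner average is at most $\sum_{v:\,t\in I_v}m_v(a)+2/N$. The nodes in this sum have distinct depths and deadlines at least $t$, so the sum is at most $G_t(a)+L\delta$. By \eqref{eq:support}, the whole expression is at most
\[
L\Bigl(\Delta+L\delta+\frac2N\Bigr)=\frac1{20}+\frac1{20}+\frac1{10}=\frac15 .\qedhere
\]
\end{proof}

\begin{lemma}[One Tick per Round]\label{lem:ticks}
\[
\omega\le\frac{n(Q+1)^2}{M}+2T(Q+1)\,e^{-n\delta^2/32}.
\]
\end{lemma}
\begin{proof}
Fix $\tau$ and the mediator's coins, which are independent of the game. Regard the output as one more query, made in round $R+1$. The clock and the answer at a queried profile depend only on the data of the types named in its actions.

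\emph{Step 1: the types examined are independent.} Consider an \emph{ideal} experiment in which every type of every player has its own independent chain and an independent uniform class. We couple it with the real experiment by generating a type's data when it first appears in a query. In the real experiment, draw pairs uniformly from $[M]\times\{0,\dots,J-1\}$ until one is found that this player has not used. In the ideal experiment, take the class from the first of these draws. Use that draw's chain as well if it is new for this player, and a fresh chain otherwise. The experiments agree unless some first draw hits a chain already in use. This has probability at most $n(Q+1)^2/M$. From now on we work in the ideal experiment.

\emph{Step 2: truncated answers.} Let $\cF_t$ be generated by the classes and the histories $\mathcal H_t$ of all types of all players. In round $r$, define the \emph{truncated} clock and answer by replacing $m_v$ with $0$ whenever $b(v)\ge r$. After truncation $G_t=0$ for all $t\ge r$. By \eqref{eq:support}, the truncated clock is supported on times $t\le r$. So the truncated answers of round $r$ are determined by the queries and $\cF_r$. Run the mediator with truncated answers. By induction, its queries in round $r$ are $\cF_{r-1}$-measurable.

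\emph{Step 3: truncation changes nothing.} Take a query $a$ of round $r$ in this run, and a node $v$ with $b(v)\ge r$. Conditional on $\cF_{r-1}$, the overlap $m_v(a)$ is an average of $n$ independent variables. By Lemma~\ref{lem:chain}(a) and (c), they lie in $[-4,4]$ and have mean zero. Hoeffding's inequality gives $\Pr[m_v(a)>\delta]\le e^{-n\delta^2/32}$. There are at most $Q+1$ queries and fewer than $2T$ nodes.

If none of these events occurs, truncation changes no $G_t$ at any query, so the truncated run is the true run. The clock of the output is then supported on times $t\le R+1\le T$, and $w_{T+1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first term in Lemma~\ref{lem:ticks} equals $1/(40J)$. We have $T\le4Q$, $L=O(\ln(2Q))$ and $\delta^{-2}=400L^4$. So for large enough $C$, the hypothesis $n\ge CL^4\ln(2Q)$ makes the second term at most $1/(40J)$. It also gives $(J+1)\Lambda\le0.08$.

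Suppose that the weak error is at most $\eta$ throughout the family. Lemma~\ref{lem:incentives} yields
\[
(J+1)\,\frac{2\eta}\kappa\ \ge\ \frac2\pi-\frac15-\frac1{20}-0.08\ >\ 0.3 .
\]
Since $J+1\le21L^2$, it follows that $\eta>\kappa/(140L^2)$. Hence in some game the weak error exceeds $\kappa/(140L^2)$, where $\kappa=\min\{1,\lambda n/(2560L^2)\}$.
\end{proof}

\begin{remark}[Bayesian Incentives]
For each player, the deviations in Lemma~\ref{lem:incentives} are made by distinct types, so together they form a single strategy. Inequality \eqref{eq:telescope} uses only the average gain of that strategy under uniform $\tau$. The theorem therefore holds even if the mediator need only implement an ex-ante $\eta$-approximate communication equilibrium for independent uniform types.
\end{remark}

\section{Weak Mediators for Aggregative Games}\label{sec:agg}

In this section we prove Theorem~\ref{thm:agg}. All notation is local to the section.

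Suppose that the mediator evaluates payoffs at $T$ profiles, which we call states. A type then matters only through a vector of $T$ rounded numbers, so there are $e^{\tilde O(T)}$ possible misreports. A learner needs many more than $T$ steps to compete with all of them. We therefore reuse each state for many steps.

The difficulty is that the learners keep moving, and the profile they reach may be far from every existing state. We resolve this by letting different players use different states at the same step. Each player has a public label in each state, and her current decision rule is filed under a state whose label matches a public estimate of her current action. Labels are one-dimensional, so a small inventory of them is enough. The estimates are chosen so that the rules filed under a state reproduce its aggregates.

The decision rules use the fixed-point method of \citet{BM07}, as applied to misreports by \citet{Fujii}. The estimates use private iterative fitting \citep{HR10} against tests of the kind used in multicalibration \citep{HKRR}.

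Set
\[
T=B^2+B^3,\qquad N=\lceil B^2\ln(2B+1)\rceil,\qquad K=B^8,\qquad\beta=B^4\ln(2dT).
\]
The \emph{labels} are the $B$ numbers $(b-\frac12)/B$ for $b\in[B]$. Let $\Gamma$ be the set of multiples of $1/B$ in $[-1,1]$. Ties and other arbitrary choices are resolved by fixed rules.

\paragraph{States.}
A state $s\in[T]$ has a label $Y_{s,i}$ for each player, and a \emph{bucket} of $N$ initially empty slots for each player. On creating it, the mediator draws a profile $\hat a_s\in\{0,1\}^n$ with independent coordinates of means $Y_{s,i}$. With $n+1$ queries, it finds each reported type's advantage of action $1$ over action $0$ against $\hat a_{s,-i}$. It rounds this advantage to $z_i(s)\in\Gamma$. We call $z_i\in\Gamma^T$ the player's \emph{signature}; for a player who opts out, $z_i=0$. The \emph{prefix} of a vector in $\Gamma^T$ consists of its coordinates at the states created so far.

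Initially there are $B^2$ states, namely $B$ copies of each constant label vector. The mediator then runs $B^3$ phases of $N$ steps each. After each phase it creates one state. In it, player $i$ receives the label for which her buckets have the fewest empty slots in total.

For $y\in[0,1]$, let $s_i(y)$ be the earliest state in which player $i$ currently has an empty slot and has the label nearest to $y$. Lemma~\ref{lem:stock} shows that there is always one.

\paragraph{Steps.}
A \emph{deviation} is a triple $e=(z,z',f)$, where $z,z'\in\Gamma^T$ and $f\colon\{0,1\}\to\{0,1\}$. We extend $f$ affinely to $[0,1]$. Step $m$ has three parts.
\begin{enumerate}
\item \emph{Choose rules.} For each $i$, let $\mu_i^m$ be the exponential-weights distribution over deviations, based on the past gains defined in part~3, with the rate that optimizes (F2) for $B^3N$ steps. Choose a \emph{rule} $h_i^m\colon\Gamma^T\to[0,1]$ that depends only on the prefix of its argument and satisfies, for every prefix $\pi$,
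\begin{equation}\label{eq:fixed}
h_i^m(\pi)=\E_{(z,z',f)\sim\mu_i^m}\bigl[f(h_i^m(z'))\ \big|\ z\text{ has prefix }\pi\bigr].
\end{equation}
Such a rule exists by Brouwer's theorem. Let $x_i^m=h_i^m(z_i)$.

\item \emph{Estimate.} For $y\in[0,1]^n$, let $\cQ(y)$ consist of the at most $2dT$ vectors
\[
q=\pm\bigl(F_{ri}\,\mathbf 1\{s_i(y_i)=s\}\bigr)_{i\in[n]},\qquad r\in[d],\ s\in[T].
\]
Start from $y=0$ and repeat the following $K$ times. Draw $q\in\cQ(y)$ with log-weight $\beta\langle q,x^m-y\rangle/n$, and replace $y$ by the projection of $y+q/\sqrt K$ onto $[0,1]^n$. Let $y^m$ be the value of $y$ at the start of a uniformly random repetition.

\item \emph{File.} For each $i$, put $h_i^m$ in an empty slot of her bucket at state $s_i^m=s_i(y_i^m)$. The gain of the deviation $e=(z,z',f)$ at this step is
\[
\mathrm{gain}_i^m(e)=z(s_i^m)\cdot\bigl(f(h_i^m(z'))-h_i^m(z)\bigr)\in[-1,1].
\]
\end{enumerate}

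\paragraph{Recommendations.}
Give a slot of player $i$ the value $h(z)$ if it holds the rule $h$, and the value of its label if it is empty. Let $X_{s,i}(z)$ be the average value of her $N$ slots at state $s$. The mediator draws $s$ uniformly from $[T]$. Independently for each $i$, it recommends action $1$ with probability $X_{s,i}(z_i)$.

The mediator makes $T(n+1)$ queries in $B^3+1$ rounds. Its \emph{transcript} consists of the profiles $\hat a_s$ and all draws made in the estimation parts. The transcript determines every label, rule and filing decision.

\subsection{Analysis of the Mediator}

\begin{lemma}[Inventory]\label{lem:stock}
Before every step, every player has an empty slot with every label. At the end, a fraction at most $1/B$ of her slots is empty.
\end{lemma}
\begin{proof}
Each label starts with $BN$ empty slots. A phase fills $N$ slots and the next state adds $N$. So the total number of empty slots is $B^2N$ at the start of each phase, and exceeds $(B^2-1)N$ before every step. A label that is replenished has at most the average number of empty slots, which is below $BN$. Hence no label ever has more than $(B+1)N$. Any $B-1$ labels therefore account for at most $(B^2-1)N$ empty slots, which leaves at least one for the remaining label. At the end, $B^2N$ of the $TN$ slots are empty.
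\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
For any reports, the selected state $s$ and the recommended profile $a$ satisfy $\E\|S(a)-S(\hat a_s)\|_\infty=O(1/B)$.
\end{lemma}
\begin{proof}
In the estimation part, one update from $y$ to $y'$ satisfies
\[
\|y'-x^m\|_2^2\le\|y-x^m\|_2^2-\frac2{\sqrt K}\langle q,x^m-y\rangle+\frac nK .
\]
Summing, the average of $\langle q,x^m-y\rangle/n$ over the $K$ repetitions is at most $1/\sqrt K$. Let $\nu_m=\max_{q\in\cQ(y^m)}\langle q,x^m-y^m\rangle/n$. By (F1),
\[
\E\,\nu_m\le\frac1{\sqrt K}+\frac{\ln(2dT)}\beta=\frac2{B^4}.
\]
Write $X_s=(X_{s,i}(z_i))_i$ and $Y_s=(Y_{s,i})_i$. The $i$th coordinate of $X_s-Y_s$ is
\[
\frac1N\sum_{m:\,s_i^m=s}(x_i^m-Y_{s,i}).
\]
This sum has at most $N$ terms, and in each of them $|y_i^m-Y_{s,i}|\le1/(2B)$. Therefore, for every $s$,
\[
\|S(X_s)-S(Y_s)\|_\infty\le\frac1{2B}+\frac1N\sum_{m=1}^{B^3N}\nu_m ,
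\]
and the right side has expectation at most $5/(2B)$. Finally, $a$ and $\hat a_s$ are drawn with independent coordinates of means $X_s$ and $Y_s$. By Hoeffding's maximal inequality, each of these two draws moves $S$ by at most $\sqrt{\ln(2d)/(2n)}\le1/B$ in expectation.
\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
For every transcript, player $i$ and deviation $e=(z,z',f)$,
\[
\frac1T\sum_{s=1}^Tz(s)\bigl(f(X_{s,i}(z'))-X_{s,i}(z)\bigr)\le O(1/B).
\]
\end{lemma}
\begin{proof}
The state $s_i^m$ exists at step $m$, so $z(s_i^m)$ is determined by the prefix of $z$. By \eqref{eq:fixed}, $\mathrm{gain}_i^m$ has mean zero under $\mu_i^m$, whichever state is used. There are $4(2B+1)^{2T}$ deviations and at most $TN$ steps. So (F2) gives
\[
\frac1{TN}\sum_m\mathrm{gain}_i^m(e)\le O\Bigl(\sqrt{\ln(2B+1)/N}\Bigr)=O(1/B).
\]
Since $f$ is affine, the left side is the contribution of the filled slots to the quantity in the lemma. The empty slots contribute at most $1/B$, by Lemma~\ref{lem:stock}.
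\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Fix $\tau$, $i$, a report $\tau_i'$ and a map $f$. Given the transcript so far, player $i$'s report affects only the $i$th coordinate of $x^m$. It therefore changes each log-weight by at most $\beta/n$. By Lemma~\ref{lem:stable}, the laws of the transcript under her two reports are within total variation distance
\[
\frac{\beta\sqrt{B^3NK}}{2n}=O\Bigl(\frac{B^{10.5}\ln^{1.5}(2B)\,\ln(2d)}n\Bigr)=O(1/B).
\]
At this cost, we may evaluate both sides of \eqref{eq:ic} using the truthful law of the transcript.

Fix a transcript. It determines the signatures $z$ and $z'$ of $\tau_i$ and $\tau_i'$. Given the selected state $s$, the others' recommendations have the same law under both reports, and are independent of player $i$'s recommendation. Let $U_s$ be the expected advantage of action $1$ for type $\tau_i$ against them. The gain from deviating is
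\[
\frac1T\sum_sU_s\bigl(f(X_{s,i}(z'))-X_{s,i}(z)\bigr).
\]
Her advantages against $a_{-i}$ and $\hat a_{s,-i}$ differ by at most $2\|S(a)-S(\hat a_s)\|_\infty+2/n$. By Lemma~\ref{lem:accuracy}, the expectation of $\frac1T\sum_s|U_s-z(s)|$ is $O(1/B)$. We may thus replace $U_s$ by $z(s)$ and apply Lemma~\ref{lem:regret}.

For the last claim of the theorem, take $B=\lfloor(n/\ln(2d))^{1/12}\rfloor$. If this is less than $2$, the claim is trivial.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a mediator that learns the game from payoff queries, verifying types can make the difference between a polynomial and a polylogarithmic rate. We close with three limits of our results.

\subsection{Queries Versus Existence}
Theorem~\ref{thm:lower} says nothing about a mediator that may read the entire game. We do not know whether every $1/n$-large game with two feasible actions per type has a weak mediator with inverse polynomial error.

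\subsection{Common Action Sets}
Our clock can detect anticipation because different types take different actions. Theorem~\ref{thm:agg} removes this feature, and also assumes known linear aggregates. Neither theorem determines the rate for general large games in which all types share two actions. It would also be useful to implement the mediator of Theorem~\ref{thm:agg} in polynomial time. As written, it solves \eqref{eq:fixed} over exponentially many signatures.

\subsection{The Exponent}
With polynomially many queries and two feasible actions, our lower bound is of order $1/\log^4n$ at $\lambda=1/n$. It rises to order $1/\log^2n$ once $\lambda\ge(\log n)^2/n$. Proposition~\ref{prop:upper} gives $O(\log\log n/\log n)$ at both of these values of $\lambda$. We have not determined the exact power of the logarithm.

\appendix

\section{Proof of the Benchmark (Proposition~\ref{prop:upper})}\label{app:upper}

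We use the multi-scale learner of \citet{PR24a} and \citet{DDFG}, and give each player one secretly chosen scale.

\paragraph{The mediator.}
Identify the rounds $1,\dots,T$ with the leaves of an $H$-ary tree of depth $L$. A \emph{block} of depth $\ell$ is the set of rounds below a node of that depth. Fix a default action $a_i^0\in A_i$ for each player. The mediator simulates profiles $a^1,\dots,a^T$, in which a player who opts out always plays her default action.

Each remaining player $i$ is given an independent uniform level $\ell_i\in[L]$. At the start of each block of depth $\ell_i$, the mediator makes a soft-max draw from the feasible set of her reported type, and she plays the result throughout the block. The log-weight of an action is $\gamma=\sqrt{8\ln k/H}$ times the sum, over the earlier siblings of the block, of that action's average payoff for her reported type against $a^t_{-i}$ in the sibling. The mediator recommends $a^t$ for a uniformly random $t$. Each round uses at most $nk$ queries.

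\paragraph{Stability.}
Fix $\tau$ and $i$. Define a \emph{ghost run} in which the other players' log-weights are computed with $a_i^0$ in place of player $i$'s simulated actions. This changes each log-weight by at most $\gamma H\lambda$, in at most $nT$ draws. By Lemma~\ref{lem:stable}, whatever $i$ reports, the real and ghost runs are within total variation distance
\[
\eps=\gamma H\lambda\sqrt{nT}/2=\lambda\sqrt{2nTH\ln k}.
\]

\paragraph{Incentives.}
In the ghost run, the sequence $(a^t_{-i})_t$ does not depend on player $i$'s report, level or draws. Condition on this sequence. For $0\le\ell\le L$, let $\Phi_\ell\in[0,1]$ be the best average payoff that type $\tau_i$ can earn with feasible actions that are constant on each block of depth $\ell$.

Suppose that her level is $\ell$. Applying (F2) within each block of depth $\ell-1$ shows that honest and obedient play earns at least $\Phi_{\ell-1}-\sqrt{\ln k/(2H)}$ in expectation. Any report followed by any map $f$ gives actions that are constant on blocks of depth $\ell$, and so earns at most $\Phi_\ell$. Averaging over $\ell$, her gain in the ghost run is at most
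\[
\frac{\Phi_L-\Phi_0}L+\sqrt{\frac{\ln k}{2H}} .
\]
Returning to the real runs adds at most $2\eps$. So the weak error is at most $1/L+\eta_0$.

Now let $k=2$ and $L=1$. A constant map earns at most $\Phi_0$ in the ghost run, so it gains at most $\eta_0$, whether or not the player opts out. The only other deviation available against a strong mediator is to report truthfully and exchange the two actions. Its gain is the sum of the gains of the two constant maps under a truthful report. So the strong error is at most $2\eta_0$. \qed

\end{document}
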